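# Gaussian–Poisson Dependence via Latent Binary Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed graphical models built from one-parameter exponential families admit no edge between a Gaussian node and a Poisson node. Both types can be joined to binary nodes, however, so latent binary nodes may carry the missing dependence. We determine how many are needed to reproduce a log-linear Poisson regression on Gaussian covariates within total variation ε ≤ 1/100, when weights and node variances are unrestricted. Let ρ be the rank of the regression. For a fixed regression as ε → 0, and uniformly over well-conditioned regressions of growing rank, the answer is (1+o(1))(ρ/4)log₂(ρ/ε²). A pairwise model attains this number, and the lower bound allows cliques of any size and any number of latent Gaussian and Poisson nodes. For pairwise models whose latent nodes are binary and mutually non-adjacent, the answer rises to ρ^{5/4}ε^{−1/2}, up to a factor (ρ/ε)^{o(1)}.

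## 1 Introduction

Undirected graphical models are often needed for data in which measurements and counts are recorded together, such as methylation levels and sequencing reads. Building on Besag (1974), Yang et al. (2014a) obtained a general class of such models by assigning each node its own conditional exponential family. They also found a severe limitation: a pairwise model with an edge between a Gaussian node and a Poisson node cannot be normalized.

Chen et al. (2015) tabulated the corresponding restrictions for Gaussian, Bernoulli, Poisson and exponential nodes. Existing remedies change the model. One can truncate the counts (Yang et al., 2013, 2014a) or alter the sufficient statistics (Inouye et al., 2016; Zhuang et al., 2016). One can also direct the offending edges, multiplying a Gaussian marginal by a Poisson conditional (Yang et al., 2014b).

In this paper, we keep the original class and add latent binary nodes, which may be adjacent to both types. This raises two questions: (1) Can the undirected model then reproduce the directed one? (2) If so, how large must it be? We show that it can, to any accuracy, and we find the required number of nodes with its leading constant. For example, p independent Gaussian–Poisson pairs cost (1+o(1))(p/4)log₂p binary nodes at fixed accuracy. The cost of each forbidden edge therefore grows with the size of the network.

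Three other lines of work are related. First, exponential family harmoniums (Welling et al., 2004) have been used to join counts to continuous features (Xing et al., 2005). For binary data, restricted Boltzmann machines are universal (Le Roux and Bengio, 2008), and Martens et al. (2013) prove an exponential size lower bound under a bound on the weights. Our lower bounds place no condition on the weights. Second, common information (Wyner, 1975) counts the bits that make two vectors conditionally independent. At fixed accuracy our p counts can themselves be encoded in O(p) bits, so this alone cannot give a superlinear bound. Third, Ma et al. (2024) study the approximation of Gaussian mixtures by finite mixtures with freely chosen weights. Here the mixing weights must come from a pairwise model. We know of no earlier bounds on the number of nodes needed to replace a forbidden edge.

Under the regularity condition of Section 2, our contributions are: (1) a lower bound for mixed models of every order; (2) a pairwise construction that matches it to first order; and (3) bounds with matching exponents when the latent nodes cannot interact. Proofs are in the appendix.

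## 2 Latent Mixed Graphical Models

A *mixed MRF* with Gaussian, Poisson and {0,1}-valued nodes is a probability density

$$Q(x)\propto\exp\Big\{F(x)-\sum_{r\ \text{Gaussian}}\frac{x_r^2}{2\sigma_r^2}-\sum_{r\ \text{Poisson}}\log(x_r!)\Big\},\tag{1}$$

where F is a multilinear polynomial and the σ_r are positive. This is the class in Theorem 1 of Yang et al. (2014a) for these three types. It is *pairwise* if deg F ≤ 2. We write H for the vector of binary nodes.

Larger cliques do not remove the Gaussian–Poisson obstruction.

**Proposition 1.** *In every mixed MRF, the Gaussian nodes are independent of the Poisson nodes given H.*

Positive edges between Poisson nodes are also forbidden (Besag, 1974). That restriction survives the addition of latent nodes, by a version of the familiar Cauchy–Schwarz inequality for Poisson mixtures.

**Proposition 2.** *The marginal law of any two Poisson nodes of a mixed MRF satisfies Q(1,1) ≤ Q(2,0)+Q(0,2).*

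The symmetric truncated Poisson pair with a positive edge and truncation level at least 2 violates this inequality. It is therefore not a limit of such marginals. We will see that the Gaussian–Poisson restriction behaves differently.

Our target P is the directed model on ℝ^p × ℕ^q given by

$$Y\sim N(0,\Sigma),\qquad Z_j\mid Y\ \overset{\text{ind}}{\sim}\ \mathrm{Poisson}(\lambda_j),\qquad \lambda_j=e^{\eta_j},\qquad \eta=a+BY,\tag{2}$$

with Σ ≻ 0. Let Γ = BΣBᵀ and ρ = rank B ≥ 1.

For K ≥ 1, call P **K-regular** if:

- ‖a‖_∞ ≤ K, ‖Γ‖_op ≤ K and q ≤ Kρ;
- some set J of ρ indices has Γ_JJ ⪰ I/K, and every row of $M=\Gamma_{\cdot J}\Gamma_{JJ}^{-1}$ has ℓ₁ norm at most K.

Every fixed model (2) is K-regular for some K. If Γ is nonsingular then M = I, and the condition just bounds the intercepts and the spectrum of Γ.

An *ε-representation* of P is a mixed MRF having Y among its Gaussian nodes and Z among its Poisson nodes, whose marginal on (Y,Z) is within total variation ε of P. Its other nodes are *latent*.

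Throughout, P is K-regular, 0 < ε ≤ 1/100, and

$$L=\log(\rho/\varepsilon^2),\qquad N=e^{L/4}=\rho^{1/4}\varepsilon^{-1/2}.$$

The constants c, C and those in O(·) depend only on K. We assume that L exceeds a constant depending only on K.

## 3 The Cost of Gaussian–Poisson Dependence

Both lower bounds rest on one fact: the binary nodes must determine the Poisson means to resolution about 1/N. Let $V=(e^{-\lambda_j})_{j\in J}$, which is a function of Y.

**Proposition 3.** *For every ε-representation Q there is a function v such that*

$$Q\big(\|V-v(H)\|_2^2\le170\,\rho/N^2\big)\ge 3/4 .$$

The proof uses a bounded test for overdispersion (compare Cox, 1983). A leave-one-out cutoff, in the spirit of Stein's method (Chatterjee, 2007), makes the test valid under arbitrary interactions among the counts.

### 3.1 When the latent nodes may interact

**Theorem 1.**

*(a) Every ε-representation of P has at least ρ log₂N − Cρ binary nodes. This holds for any clique size and any number of latent Gaussian and Poisson nodes.*

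*(b) P has a pairwise ε-representation whose latent nodes are all binary and number at most ρ log₂N + CρL^{6/7}.*

The minimum is thus (1+o(1))(ρ/4)log₂(ρ/ε²) as ρ/ε² → ∞ with K fixed.

For (b), we store the linear predictors in binary. The difficulty is the Poisson normalizer exp(−e^u), which is not a pairwise term. It must be supplied to Θ(L) bits of precision with only o(L) extra nodes, too few even to write down its value.

**Proposition 4.** *Let 3√L ≤ R ≤ C√L. There is a quadratic polynomial E(u,h), with h ∈ {0,1}^{m′} and m′ = O(L^{6/7}), such that*

$$\Big|\,e^{e^u}\sum_h e^{E(u,h)}-1\Big|\le e^{-2L}\qquad\text{for all real }|u|\le R.$$

Our constructions use large weights and small conditional variances. Small variances are unavoidable.

**Corollary 1.** *Let Σ = I. In any pairwise ε-representation whose latent nodes are binary, S = Cov(Y | H) has at least ρ/16 eigenvalues of size at most C/N². Hence $\sum_r\sigma_r^{-2}=\operatorname{tr}S^{-1}\ge c\rho N^2$.*

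### 3.2 When the latent nodes may not interact

Call a representation *restricted* if it is pairwise, all its latent nodes are binary, and no two latent nodes are adjacent. Edges between observed nodes are allowed. This class contains the restricted Boltzmann machines with Gaussian and Poisson visible units.

**Theorem 2.** *The least number m of latent nodes in a restricted ε-representation of P satisfies*

$$c\,\rho N/\sqrt L\ \le\ m\ \le\ \rho N\,e^{C\sqrt L}.$$

Each of the ρ directions now costs about N nodes instead of log₂N. We do not determine the subpolynomial factor between the two bounds.

**Example: independent Gaussian–Poisson pairs.** Take Σ = I_p and η = θY, with θ ≠ 0 fixed. Then ρ = p, and the theorems give the following minimum numbers of latent binary nodes.

| Regime | Latent edges allowed | Restricted |
|---|---|---|
| p = 1, ε → 0 | (½+o(1)) log₂(1/ε) | ε^{−1/2+o(1)} |
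| ε fixed, p → ∞ | (¼+o(1)) p log₂p | p^{5/4+o(1)} |

Even for two observed variables, edges between latent nodes give an exponential saving.

## Appendix

Pairwise and restricted representations are preserved by invertible linear maps of Y, so in arguments about them we take Σ = I. Regularity gives Eλ_j² ≤ C, ‖M‖_op ≤ K² and qe^{−2L} ≤ Kε²e^{−L}. We write φ for the standard normal density in any dimension, and π_u for the product Poisson law with log-means u.

### A Proofs for Section 2

**Proof of Proposition 1.** Fix H = h, and let y and z collect all Gaussian and all Poisson nodes. For each z, expression (1) is integrable in y.

Suppose F had degree at least three in y. Its top homogeneous part is multilinear and nonzero, and averages to zero over sign vectors. It is thus positive on an open cone, contradicting integrability.

Apart from the factorials, the exponent is therefore −½yᵀΩ(z)y + b(z)ᵀy + g(z), where Ω(z) ≻ 0 has a fixed diagonal. The entries of Ω are then bounded polynomials in z, so they are constant.

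Integrating out y leaves a multiple of exp{½b(z)ᵀΩ⁻¹b(z)+g(z)}/∏z_j!. Both b and g are affine in each z_j, and log z_j! = o(z_j²). Summability in z_j forces the slope of b to vanish for every value of the other counts. So b is constant and the density factors. ∎

**Proof of Proposition 2.** Given the other nodes, the pair has mass proportional to $\alpha^{z_1}\beta^{z_2}e^{\theta z_1z_2}/(z_1!z_2!)$. Summability along z₁ = z₂ forces θ ≤ 0. Hence αβe^θ ≤ (α²+β²)/2, which is the claimed inequality conditionally. Now average. ∎

### B Lower Bounds

#### B.1 Proof of Proposition 3

For j ∈ J put

$$\psi_j=(-1)^{Z_j}-2V_j\mathbf 1\{Z_j=0\}+V_j^2,\qquad \Psi=\sum_{j\in J}\psi_j .$$

Then |ψ_j| ≤ 2. Let V′_j = Q(Z_j = 0 | all other nodes). A Poisson variable ζ satisfies E(−1)^ζ = Pr(ζ=0)², so

$$E_Q[\psi_j\mid\text{all nodes but }Z_j]=(V_j'-V_j)^2 .$$

Under P, the ψ_j are independent and centered given Y.

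Let χ(t) equal 1 for |t| ≤ 12√ρ, equal 0 for |t| ≥ 13√ρ, and be linear in between. Define

$$\Xi=\sum_{j\in J}\psi_j\,\chi(\Psi-\psi_j).$$

Since χ is ρ^{−1/2}-Lipschitz, |Ξ| ≤ |Ψ|χ(Ψ) + ρ^{−1/2}∑ψ_j² ≤ 17√ρ.

The factor χ(Ψ−ψ_j) does not involve Z_j. Hence E_PΞ = 0, and

$$E_Q\big[\|V-V'\|^2;\ |\Psi|\le10\sqrt\rho\,\big]\le\sum_jE_Q\big[(V_j-V_j')^2\chi(\Psi-\psi_j)\big]=E_Q\Xi\le34\,\varepsilon\sqrt\rho .$$

Chebyshev's inequality under P gives Q(|Ψ| > 10√ρ) ≤ 0.04 + ε ≤ 0.05. By Markov's inequality, ‖V−V′‖² ≤ 170ε√ρ = 170ρ/N² with Q-probability at least 3/4.

By Proposition 1, V′ is a function of H and the Poisson nodes, and is independent of V given H. For each h, Fubini's theorem gives a fixed vector v(h) whose conditional success probability is at least that of V′. ∎

#### B.2 Proof of Theorem 1(a)

Suppose there are m binary nodes. By Proposition 3, with P-probability at least 0.74 the vector V lies in a fixed union of 2^m balls of squared radius 170ρ/N². A ball of radius r in ℝ^ρ has volume at most (2πer²/ρ)^{ρ/2}, so each of these has volume at most (C/N)^ρ.

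Since |dV_j/dη_j| = e^{η_j−λ_j}, the density of V under P is at most

$$K^{\rho/2}\exp\sum_{j\in J}(\lambda_j-\eta_j).$$

The summands are positive with bounded means. By Markov's inequality, the density at V is at most e^{Cρ} with probability at least 1/2. Thus 0.24 ≤ 2^m e^{Cρ}(C/N)^ρ, which is the claim. ∎

#### B.3 Proof of Corollary 1

Let 𝓔_j be the event that |η_j| ≤ C₁ and |V_j−v_j(H)|² ≤ 680/N². Choose C₁ so that, with P-probability at least 0.9, the first condition fails for at most ρ/4 indices of J. On the event of Proposition 3, the second also fails for at most ρ/4 indices.

So with Q-probability at least 1/2, at least ρ/2 of the events 𝓔_j occur. Hence ∑Q(𝓔_j) ≥ ρ/4, and J′ = {j ∈ J : Q(𝓔_j) ≥ 1/8} has at least ρ/8 elements.

Given H, the event 𝓔_j confines η_j to an interval of length C/N, while η_j is normal with variance (BSBᵀ)_jj. Therefore (BSBᵀ)_jj ≤ C/N² for j ∈ J′.

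The rows of B indexed by J′ have Gram matrix at least I/K. The compression of S to their span thus has trace at most C|J′|/N². By Ky Fan's principle, the same bound holds for the sum of the |J′| smallest eigenvalues of S. At least half of these are at most 2C/N². ∎

#### B.4 Proof of the lower bound in Theorem 2

By Proposition 1, a restricted representation has observed log-density

$$\log Q(y,z)=-\tfrac12y^{\mathsf T}S^{-1}y+b^{\mathsf T}y+g(z)+\sum_{k=1}^m\operatorname{sp}(\ell_k),$$

where sp(x) = log(1+e^x), and ℓ_k is w_kᵀy plus an affine function of z. We show that the last sum must cancel the large curvature of the first term, and that each summand can cancel only a little.

**Nodes with large weights are saturated.** Put τ_k² = w_kᵀSw_k and suppose τ_k > 0. Given Z and H_{−k}, the variable ℓ_k has density proportional to $e^{-(\ell-\nu)^2/2\tau_k^2}\cosh(\ell/2)$ for some ν. By symmetry take ν ≥ 0.

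This is a mixture of the laws N(ν ± τ_k²/2, τ_k²), with weights proportional to e^{±ν/2}. Consider the interval |ℓ| ≤ τ_k²/4. The upper component is centered at distance at least τ_k²/4 from it. The lower component has weight at most e^{−τ_k²/8} if ν ≥ τ_k²/8, and is otherwise centered at distance at least τ_k²/8. Hence

$$Q(|\ell_k|\le\tau_k^2/4)\le2e^{-\tau_k^2/128}.$$

Call k *heavy* if τ_k² > C₂ log(m+2), and *light* otherwise. For large C₂, with P-probability at least 0.98, every heavy k has |ℓ_k| > τ_k²/4.

**P is stable under shifts.** For a unit vector e, we have ∂_e log P = −eᵀy + ∑_j(Be)_j(z_j−λ_j), whose second moment is at most C. Shifting y by d therefore changes P by at most C‖d‖ in total variation.

Taking d = tw_k/‖w_k‖² gives P(x < ℓ_k ≤ x+t) ≤ Ct/‖w_k‖. So when w_k ≠ 0, the density of ℓ_k under P is at most C/‖w_k‖.

**Second differences.** Let (s_i,e_i) be the orthonormal eigenpairs supplied by Corollary 1, and put d_i = 4√s_i e_i. Then ‖d_i‖ ≤ C/N, d_iᵀS⁻¹d_i = 16 and |w_kᵀd_i| ≤ 4τ_k. Write

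$$\Delta_if=f(y+d_i,z)+f(y-d_i,z)-2f(y,z).$$

Directly from (2),

$$E_P|\Delta_i\log P|=\|d_i\|^2+\sum_jE\lambda_j\,\big(2\cosh (Bd_i)_j-2\big)\le C/N^2 .$$

Also ½ ≤ Q/P ≤ 2 outside a set of P-probability 3ε. So for each i, the following hold together with P-probability at least 1/2:

- Q/P ∈ [½,2] at all three points of Δ_i;
- |Δ_i log P| ≤ 1;
- every heavy k has |ℓ_k| > τ_k²/4.

On this event Δ_i log Q ≥ −1 − 4 log 2 > −4, and hence ∑_kΔ_i sp(ℓ_k) ≥ 12.

Since sp″(x) ≤ e^{−|x|}, a heavy node contributes at most 16τ_k²exp(−τ_k²/4+4τ_k). These contributions total at most 1 when C₂ is large. All terms are nonnegative by convexity, so

$$\sum_{k\text{ light}}E_P\,\Delta_i\operatorname{sp}(\ell_k)\ge5.\tag{3}$$

Nodes with w_k = 0 contribute nothing. For the others, use ∫[sp(x+t)+sp(x−t)−2sp(x)]dx = t² and the density bound to get E_PΔ_i sp(ℓ_k) ≤ C(w_kᵀd_i)²/‖w_k‖. Moreover,

$$\sum_i(w_k^{\mathsf T}d_i)^2\le C\min\{\tau_k^2,\ \|w_k\|^2/N^2\}\le C\tau_k\|w_k\|/N .$$

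Summing (3) over the at least ρ/16 indices i gives ρ ≤ Cm√(log(m+2))/N. Since log(ρN) ≤ 5L/4, this yields m ≥ cρN/√L. ∎

### C Constructions

Set T = 3√L, so that e^{−T²/2} = e^{−4.5L}. A *register* is a variable ranging over 2^b equally spaced points of an interval, including its endpoints. It is an affine function of a b-bit integer, and hence of b binary nodes.

#### C.1 A quadrature lemma

The following is a standard trapezoidal estimate (Trefethen and Weideman, 2014).

**Lemma 1.** *Let 0 < δ ≤ 1/T. Let g be holomorphic near the disc |ζ| ≤ 2T, with |g| ≤ 2 on that disc. For every real x₀,*

$$\Big|\,\delta\sum_{\xi\in x_0+\delta\mathbb Z,\ |\xi|\le T}\varphi(\xi)g(\xi)-\int_{-T}^T\varphi g\,\Big|\le Ce^{-T^2/2}.$$

*Proof.* Take the rectangle with horizontal sides Im ζ = ±T and vertical sides half a step beyond the extreme lattice points. By residues, the sum including its factor δ equals (2i)⁻¹∮φg cot(π(ζ−x₀)/δ)dζ.

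Subtract the integral of φg along the real segment inside the rectangle, deforming half of it onto the upper boundary and half onto the lower. What remains is the integral of φg against a kernel of modulus at most 2e^{−2π|Im ζ|/δ}.

Since |φ(x+iy)| = φ(x)e^{y²/2}, the integrand is at most 4φ(x)e^{−5T|y|}. Each side thus contributes O(e^{−T²/2}). So does moving the real endpoints to ±T. ∎

The lattice points with |ξ| > T carry total weight δ∑φ(ξ) = O(e^{−T²/2}). Taking g = 1 then shows that the whole lattice carries weight 1+O(e^{−T²/2}).

#### C.2 Proof of Proposition 4

We first compute e^u at low precision, rounding with Gaussian weights. This makes the error an analytic function of u, up to a negligible remainder. A short table then cancels that function.

**Step 1: an approximate exponential.** We use argument reduction and repeated squaring (Brent, 1976). Let D = ⌈L^{1/6}⌉, r = ⌈C₃L^{1/3}⌉ and n = r+2. Define

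$$f_1(x)=2^{-r}x,\qquad f_2(x)=\sum_{i=0}^Dx^i/i!,\qquad f_3(x)=\dots=f_n(x)=x^2,$$

and put α_k(u) = f_k∘⋯∘f₁(u). For complex |u| ≤ 5R we have |α₁| ≤ 2^{−r/2}, and so

$$\alpha_k(u)=\exp(2^{k-n}u)\,\big(1+O(2^{r-rD/2})\big),\qquad2\le k\le n.$$

For large C₃ this gives |α_n − e^u| ≤ 0.01. It also gives |α_k| ≤ A_k/2, where A₁ = 1 and A_k = 4exp(5R·2^{k−n}) for k ≥ 2.

On the disc |x| ≤ A_{k−1}, the map f_k has Lipschitz constant at most 3 for k = 2, and at most 2A_{k−1} for k ≥ 3. The product of these bounds is at most Λ = 3·8^r e^{5R} = e^{O(√L)}.

**Step 2: Gaussian rounding.** Put s = 1/(200nTΛ). Let x_k be a register on [−A_k,A_k] with spacing sδ_k, where δ_k ≤ 1/T. Each register needs b = O(√L) bits. With x₀ = u, define

$$\xi_k=\frac{x_k-f_k(x_{k-1})}{s},\qquad \mathcal S_1(u)=\sum_{x_1,\dots,x_n}e^{-x_n}\prod_{k}\delta_k\varphi(\xi_k).$$

We may also regard x_k as a polynomial in complex variables (u,ξ). As long as |x_i| ≤ A_i for 1 ≤ i < k, induction gives

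$$|x_k-\alpha_k(u)|\le\Lambda s\sum_{i\le k}|\xi_i|.\tag{4}$$

If |u| ≤ 5R and all |ξ_i| ≤ 2T, the right side is at most 0.01, so every x_k stays inside its disc. On that set, the entire function G(u,ξ) = exp(e^u − x_n) satisfies |G−1| ≤ 0.03.

Now let u be real with |u| ≤ R. For every register configuration, (4) gives G ≤ 2∏_k e^{|ξ_k|/(200nT)}. Summing successively over x_n,…,x₁, the configurations with some |ξ_k| > T contribute at most Cn2ⁿe^{−T²/2} ≤ e^{−4L} to $e^{e^u}\mathcal S_1(u)$.

In the remaining sum, given the earlier variables, ξ_k runs through all points of a coset of δ_kℤ in [−T,T]. Apply Lemma 1 to ξ_n,…,ξ₁ in turn. This is legitimate because each integral already taken is over the fixed interval [−T,T], and so is holomorphic in the earlier variables. We obtain

$$e^{e^u}\mathcal S_1(u)=I(u)+O(e^{-4L}),\qquad I(u)=\int_{[-T,T]^n}G(u,\xi)\varphi(\xi)\,d\xi.\tag{5}$$

The function I is entire and real on the real axis, and |I−1| ≤ 0.04 for complex |u| ≤ 5R.

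**Step 3: cancelling I.** For |t| ≤ 4R let

$$\gamma(t)=\int_{-T}^T\frac{\varphi(y)}{I(t+iy)}\,dy .$$

This is holomorphic with |γ−1| ≤ 0.1. By conjugate symmetry it is real, and hence positive, for real t. Put

$$\mathcal S_2(u)=\frac1T\sum_{t\in\mathbb Z/T,\ |t|\le2R}\varphi(t-u)\gamma(t).$$

For real |u| ≤ R, Lemma 1 shows that, up to O(e^{−T²/2}),

$$\mathcal S_2(u)=\iint_{[-T,T]^2}\frac{\varphi(x)\varphi(y)}{I(u+x+iy)}\,dx\,dy .$$

By the mean value property, the disc x²+y² ≤ T² contributes exactly (1−e^{−T²/2})/I(u). The rest contributes O(e^{−T²/2}). Together with (5), this gives

$$e^{e^u}\mathcal S_1(u)\mathcal S_2(u)=1+O(e^{-4L}).$$

**Step 4: a quadratic exponent.** For k ≥ 2, the value f_k(x_{k−1}) is a real linear combination of powers of the integer stored in register k−1. Compute these powers exactly by a circuit of AND and NOT gates, with one binary node per AND gate. Then each ξ_k is affine in u and the nodes, so the logarithm of the summand of 𝒮₁ is quadratic.

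Multiplication of w-bit integers has circuits of size O(w log w log log w) (Schönhage and Strassen, 1971). We need D multiplications of O(bD)-bit integers and r squarings of b-bit integers. Including the registers, this takes O((bD²+br)log²L) = O(L^{5/6}log²L) nodes.

The sum 𝒮₂ has O(L) terms. Index them as t = t₀+(i+wj)/T with 0 ≤ i,j < w = O(√L). Encode i and j by indicator vectors h′,h″ ∈ {0,1}^w. Then t is affine in these vectors, and log γ(t) is bilinear.

Finally, enforce the encodings by quadratic penalties:

- h₁h₂ − 2h₃(h₁+h₂) + 3h₃ for a gate h₃ = h₁h₂ (Rosenberg, 1975), with 1−h substituted for a negated input;
- (∑h′_i − 1)² and (∑h″_j − 1)²;
- h′_ih″_j for each unused pair (i,j).

Each penalty is zero when its constraint holds and at least one otherwise. Subtract a large multiple of their sum from the exponent. The sum over all nodes then approaches 𝒮₁𝒮₂ uniformly on |u| ≤ R, so some finite multiple suffices. ∎

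#### C.3 Proof of Theorem 1(b)

Let W = η_J − a_J. Since Γ and Γ_JJ have the same rank, η = a+MW. Put σ = c/N, R₀ = √K·T+1 and R = K(1+R₀).

Let U₁,…,U_ρ be registers on [−R₀,R₀] with spacing σδ, where δ ≤ 1/T. Each needs log₂N+O(log L) bits. The vector u = a+MU always satisfies ‖u‖_∞ ≤ R. Consider the unnormalized density

$$\tilde Q(y,z)=\varphi(y)\sum_U\ \prod_{i}\delta\,\varphi\Big(\frac{U_i-W_i}{\sigma}\Big)\ \prod_j\frac{e^{u_jz_j}\,e^{-e^{u_j}}}{z_j!}.$$

Replace each factor $e^{-e^{u_j}}$ by the sum in Proposition 4, using separate nodes for each j. The exponent is now quadratic, and squares of binary nodes are linear. So we have a pairwise model of the form (1), with at most ρ log₂N+CρL^{6/7} binary nodes. The replacement changes the density by a factor 1+O(qe^{−2L}). It therefore suffices to show that $\|\tilde Q-P\|_1\le\varepsilon/2$.

**Removing the lattice.** Let $P_t(y,z)=\varphi(y)\,E\,\pi_{\eta+\sqrt t M\xi}(z)$, where ξ ~ N(0,I_ρ). We compare Q̃ with $P_{\sigma^2}$. In both, discard the part where ‖W‖_∞ > R₀−1 or ‖ξ‖_∞ > T, reading ξ = (U−W)/σ in Q̃. This removes mass O(ρe^{−T²/2}).

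Fix a remaining y and a set 𝒵 ⊂ ℕ^q, and let g(ξ) = π_u(𝒵) with u = η+σMξ. If one coordinate of ξ is complex with modulus at most 2T and the others lie in [−T,T], then

$$|g|\le\exp\sum_j\big(|e^{u_j}|-\operatorname{Re}e^{u_j}\big)\le\exp\big(2e^R\sigma^2T^2\|M\|_{\rm op}^2\big)\le2 .$$

Applying Lemma 1 one coordinate at a time gives $\|\tilde Q-P_{\sigma^2}\|_1=O(\rho e^{-T^2/2})$.

**Removing the noise.** Put A = MMᵀ. The heat equation gives

$$\|\partial_tP_t\|_1\le\tfrac12E\Big|\sum_{j,k}A_{jk}\big\{(Z_j-e^{u_j})(Z_k-e^{u_k})-e^{u_j}\mathbf 1_{j=k}\big\}\Big|,$$

where u = η+√t Mξ and Z ~ π_u. Given u, the braces with j ≤ k are centered and uncorrelated. Their variances are e^{u_j+u_k} for j < k and e^{u_j}+2e^{2u_j} for j = k, with expectations at most C for t ≤ 1.

The right side is thus at most C‖A‖_F ≤ C√ρ. Hence $\|P_{\sigma^2}-P\|_1\le C\sigma^2\sqrt\rho=Cc^2\varepsilon$, and a small c completes the proof. ∎

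#### C.4 Proof of the upper bound in Theorem 2

Each factor 1+e^ℓ, with ℓ affine in (y,z), is supplied by one latent node of a restricted model. We use equally spaced biases, as in Nair and Hinton (2010). The product below also underlies Kemp's (1997) representation of the discrete normal law. Put

$$\Pi_k(x)=\prod_{i=1}^k\big(1+e^{x-(i-1/2)/L}\big)\big(1+e^{-x-(i-1/2)/L}\big).$$

By Jacobi's triple product and Poisson summation, Π_∞(x) is a constant multiple of

$$\sum_{l\in\mathbb Z}e^{lx-l^2/2L}=\sqrt{2\pi L}\;e^{Lx^2/2}\big(1+O(e^{-2\pi^2L})\big).$$

Also 1 ≤ Π_∞/Π_k ≤ exp(2Le^{|x|−k/L}). So for a suitable c_L > 0, the function $\omega_k(x)=c_L\Pi_k(x)e^{-Lx^2/2}$ satisfies

$$\omega_k\le1+e^{-3L}\ \text{ on }\mathbb R,\qquad\omega_k(x)\ge1-e^{-3L}\ \text{ for }|x|\le k/L-4L.\tag{6}$$

Choose C₀ ≥ 1 with P(|η_j| > C₀√L−1) ≤ e^{−2L} for all j. Set

$$\sigma=e^{-2C_0\sqrt L}/N,\qquad k=\lceil C_0L/\sigma\rceil,\qquad R=k\sigma/\sqrt L,\qquad n=\lceil1/\sigma\rceil.$$

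Thus C₀√L ≤ R ≤ C₀√L+1.

**The edge.** For scalar η and z, let x = (η+σ²z)/(σ√L) and

$$G_1(\eta,z)=c_L\Pi_k(x)\,e^{-\eta^2/2\sigma^2}=\omega_k(x)\,e^{\eta z+\sigma^2z^2/2}.$$

The first expression shows that G₁ uses 2k nodes and a Gaussian factor in y. Since log Π_k is k-Lipschitz, we also have G₁(η,z) ≤ G₁(η,0)e^{Rz} ≤ (1+e^{−3L})e^{Rz}.

**The normalizer.** Let

$$A(\eta)=n\log\big[(1+e^\eta/n)\,(1+e^{2\eta}/2n^2)\big].$$

This is positive and increasing. By Taylor expansion, e^η − A(η) and its derivative are O(σ²e^{3R}) for η ≤ R.

The function e^{−A} is a product of 2n terms 1/(1+e^{x−1/(2L)}). In each, x is affine in η, and |x| ≤ L when |η| ≤ R. Multiply each term by ω_{k′}(x), where k′ = ⌈5L²⌉. The denominator then cancels a factor of Π_{k′}(x). The resulting product G₂(η) uses O(nL²) nodes and a Gaussian factor in y.

Put κ(η,z) = G₁G₂/z! and Q ∝ φ(y)∏_jκ(η_j,z_j). This has the restricted form, with O(qL²/σ) ≤ ρNe^{C√L} latent nodes.

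**The error.** Let η̄ = min(η,R), z_* = e^{R+2}, and

$$f(\eta,z)=\tfrac12\sigma^2\min(z,z_*)^2+e^{\bar\eta}-A(\bar\eta).$$

Then |f| ≤ Cσ²e^{3R} ≤ 1. Since 2n+1 ≤ e^{L/2}, the bounds above and (6) give

$$\kappa(\eta,z)\le(1+e^{-2L})\,\pi_{\bar\eta}(z)\,e^{f(\eta,z)}\qquad(z\le z_*).\tag{7}$$

If also |η| ≤ R−1, the reverse inequality holds with factor 1−e^{−2L}. For every η,

$$\sum_{z>z_*}\kappa(\eta,z)\le2\sum_{z>z_*}e^{Rz}/z!\le e^{-3L}.\tag{8}$$

Let P̄ be model (2) with each η_j replaced by η̄_j. Let μ be the mean of ∑_j f(η_j,Z_j) under P̄, and let X be this sum minus μ.

Given Y, the summands are independent and bounded by Cσ²e^{3R}. The conditional mean of each is Cσ²e^{3R}-Lipschitz in η_j. Hoeffding's lemma and Gaussian concentration therefore give

$$E_{\bar P}e^{tX}\le e^{t^2\beta^2}\quad(t\in\mathbb R),\qquad\beta=C\sigma^2e^{3R}\sqrt\rho\le\varepsilon/10 .$$

By (7) and (8), the normalizing constant of Q is at most (1+2e^{−2L})^q e^{μ+β²}. In particular Q is normalizable.

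Let 𝒢 be the event that |η_j| ≤ R−1 and Z_j ≤ z_* for all j. Then P(𝒢ᶜ) ≤ 2qe^{−2L}. On 𝒢 the densities P and P̄ agree, and Q/P ≥ exp(X − β² − 4qe^{−2L}). Consequently

$$d_{\rm TV}(P,Q)=E_P(1-Q/P)_+\le E_{\bar P}|X|+\beta^2+6qe^{-2L}\le\sqrt2\,\beta+\beta^2+6qe^{-2L}\le\varepsilon .\qquad∎$$
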